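# Undecidability of PAC-Causal Sample Complexity: From Causal Graphs to Entropy Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a causal effect is identifiable can be read off its causal graph in polynomial time. We prove that no algorithm can read off its sample complexity. We consider the average treatment effect in a known, fully observed DAG, with binary treatment and outcome, fixed overlap, and covariates that are binary or $k$-valued. Adjusting for $s$ of the $k$-valued covariates gives a uniform accuracy–confidence guarantee with $O(k^s)$ samples. We show that it is undecidable whether the exponent given by the best adjustment set can be lowered, even when that exponent is nine. The proof determines the exact minimax exponent for a family of graphs: it is the value of a max–min program over the almost entropic cone. As further consequences, every rational number in $(0,1)$ occurs as the saving over adjustment, and non-Shannon information inequalities yield polynomial savings in sample size.

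## 1 Introduction

The basic questions about a causal graph have algorithmic answers. One can decide whether an effect is identified (Shpitser and Pearl, 2006), find a cheapest adjustment set (van der Zander et al., 2019), and decide whether adjustment is asymptotically efficient (Rotnitzky and Smucler, 2020). These results concern infinite data, or a fixed distribution as the sample grows. They leave open their finite-sample counterpart: **can the number of samples needed to learn a causal effect be determined from the graph?**

Wei, Jha and Page (2025) formalize this number as the PAC-Causal (PACC) sample complexity. They bound it above in terms of identification strength, target complexity and nuisance complexity, and below in terms of the first factor. They ask whether the other costs are unavoidable, and whether a necessary-and-sufficient characterization exists. For a single unstructured discrete confounder, the cost of fitting the propensity score is unavoidable up to a logarithm (Zeng et al., 2024). A graph carries more information than an adjustment set does, and one might expect a graphical criterion that says when this information helps.

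We show that no such criterion exists. In our graphs every variable is observed, the target is a scalar, and identification strength always has the same order. The treatment has nine $k$-valued parents, so fitting the propensity score costs $O(k^9)$ samples. Whether some learner achieves a smaller exponent is undecidable.

The reason is that a covariate with many more values than there are samples behaves like a latent variable. Two mechanisms that can both compute such a covariate are, in effect, confounded. A chain of these pairs from treatment to outcome prevents learning. When the links of the chain draw on the same covariates, they impose competing demands on one joint distribution. The sample complexity then depends on which entropy vectors are achievable.

The paper makes three contributions. First, we characterize the minimax exponent for a family of graphs by an entropy program, with matching upper and lower bounds. Second, we use this formula to exhibit fractional exponents and savings that rest on non-Shannon inequalities. Third, we combine it with a theorem of Yashfe (2025) to prove undecidability.

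## 2 PACC Sample Complexity of a Causal Graph

A *causal graph* $G$ is a DAG of observed variables with a binary treatment $A$, a binary outcome $Y$ and an edge $A\to Y$. The other vertices are *covariates*. Each is marked *binary* or *large*, and a large vertex takes values in $[k]=\{1,\dots,k\}$.

Fix $\alpha\in(0,1/2)$ throughout. A model $m\in\mathcal M_k(G)$ assigns to each vertex a *mechanism*, that is, a conditional law given its parents. The only restriction is overlap:

$$\alpha\le P\{A=1\mid \mathrm{pa}(A)\}\le1-\alpha .$$

The target is $\phi(m)=\mathbb E\,Y(1)-\mathbb E\,Y(0)$. The learner knows $G$, $k$ and $\alpha$, and observes $n$ i.i.d. draws of all the variables.

### 2.1 The Sample Exponent

Following Wei, Jha and Page (2025), let $n_k^*(\epsilon,\delta)$ be the least $n$ for which some learner has error at most $\epsilon$ with probability at least $1-\delta$ in every $m\in\mathcal M_k(G)$.

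**Definition 1 (Sample exponent).**

$$\sigma(G)=\inf\{s\ge0:\ n_k^*(\epsilon,\delta)=O(k^s)\text{ as }k\to\infty,\text{ for all }\epsilon,\delta\in(0,1)\}.$$

Thus $k^s$ samples allow uniformly consistent estimation when $s>\sigma(G)$, and do not when $s<\sigma(G)$.

**Identification strength.** Let $S_{\mathcal M}(\epsilon)$ be the infimum of the squared Hellinger distance between the observed laws of two models whose targets differ by more than $\epsilon$. Its order does not depend on the graph.

**Proposition 1.** *For $0<\epsilon\le1/8$, $S_{\mathcal M_k(G)}(\epsilon)\asymp\epsilon^2$, with constants depending only on $\alpha$.*

The proof is in Appendix A. Since the target is a scalar, all growth in $k$ is a cost of the nuisance.

**Nuisance cost of adjustment.** Let $\operatorname{adj}(G)$ be the least number of large vertices in a set satisfying the back-door criterion. With an adjustment set of $D$ categories, the plug-in estimator has mean squared error $O(D^2/n^2+1/n)$ (Zeng et al., 2024, Theorem 1). Hence

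$$\sigma(G)\le\operatorname{adj}(G).$$

Equality says that the cost of adjustment is unavoidable on the polynomial scale.

### 2.2 An Undecidability Theorem

**Theorem 1 (Undecidability of PACC sample complexity).** *No algorithm takes a causal graph $G$ and decides whether $\sigma(G)=\operatorname{adj}(G)$. This remains true for graphs in which $A$ has exactly nine parents, $\operatorname{adj}(G)=9$, and no vertex has more than 21 large parents.*

In particular, no computable rational-valued graph parameter equals the sample exponent. This rules out exact formulas by widths, cuts, flows, or linear programs built from the graph. Section 3 gives the statistical part of the proof, and Section 4 gives the reduction.

## 3 Relay Graphs

**Model setup.** A *block* is a nonempty set of large vertices forming a complete DAG. We identify it with the tuple of its variables. A *relay graph* has three parts.

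1. The *core* consists of a root block $Z_0$ and blocks $Z_1,\dots,Z_p$, of sizes $b_0,b_1,\dots,b_p$. Every root vertex is a parent of every vertex of $Z=(Z_1,\dots,Z_p)$.
2. The *private blocks* $R_1,\dots,R_q$ have sizes $a_1,\dots,a_q$ and no parents outside themselves.
3. The binary vertices are $W_0=A,\ W_1,\dots,W_{q-1},\ W_q=Y$. Each $W_i$ has a *port* $V_i$, which is a possibly empty subfamily of $Z_1,\dots,Z_p$. The parents of $W_i$ are $V_i$, $R_i$ and $R_{i+1}$, where $R_0$ and $R_{q+1}$ are absent. In addition, $W_0,\dots,W_{q-1}$ are parents of $Y$.

We call the pair $(W_{i-1},W_i)$ *link $i$*. Its two ends share $R_i$, and they may also extract common information from their ports. Let $d(G)$ be the larger of $b_0+\max_{l\ge1}b_l$ and the largest number of vertices in a port.

**The entropy program.** The *entropy vector* of a finite family of finite-valued random variables lists the joint entropies, in bits, of all its subfamilies. Limits of entropy vectors are called *almost entropic*. They form a closed convex cone $\overline\Gamma$ (Zhang and Yeung, 1997). For $g\in\overline\Gamma$, write $g(I\mid J)=g(I\cup J)-g(J)$.

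**Definition 2 (Confounding capacity).** A vector $g\in\overline\Gamma$ on the symbols $Z_1,\dots,Z_p,K_1,\dots,K_q$ is *feasible* if

$$g(Z_l)\le b_l\quad(1\le l\le p),\qquad g(K_i\mid V_{i-1})=g(K_i\mid V_i)=0\quad(1\le i\le q).$$

The confounding capacity of $G$ is

$$c(G)=\max_{g\text{ feasible}}\ \min_{1\le i\le q}\ \{a_i+g(K_i)\}.\tag{1}$$

The feasible set is compact, so the maximum is attained. The symbol $K_i$ stands for a key that both ends of link $i$ can compute.

**Theorem 2 (Sample exponent of relay graphs).** *Let $G$ be a relay graph.*

*(i) If some maximizer in (1) has $g(Z_1,\dots,Z_p)\le b_0$, then $\sigma(G)\ge c(G)$.*

*(ii) In all cases, $\sigma(G)\le\max\{c(G),d(G)\}$.*

*In particular, if $b_0\ge b_1+\dots+b_p$ and $c(G)\ge d(G)$, then $\sigma(G)=c(G)$.*

For the lower bound (Appendix B), each key value is assigned a random type that controls the adjacent mechanisms. With polynomially fewer than $k^{c(G)}$ samples, units that share keys form clusters of bounded size. A dimension argument supplies two priors that agree on all such clusters but have different targets.

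The upper bound (Appendix C) must handle every core distribution. We partition the core alphabet into strata such that, in each stratum, the ports of some link have little common information. The conditional expectation operator across that link then has few large singular values. This places a suitable propensity score near a small class of functions, which can be learned. Different strata may use different links.

**Relation to classical identification theory.** If the keys were latent, the chain $A\leftrightarrow W_1\leftrightarrow\dots\leftrightarrow Y$, with its edges into $Y$, would be a hedge, and the effect would not be identified (Shpitser and Pearl, 2006). Theorem 2 gives the sample size at which observing the keys removes this obstruction.

## 4 From Entropy to Undecidability

**Test graphs.** Fix a core. A *test* is a triple $(S,T,r)$, where $S$ and $T$ are subfamilies of $Z_1,\dots,Z_p$ and $r\ge1$ is an integer. We require that each of $S$, $T$ and $Z_0$ has at least $r$ vertices. The test asks for a key of entropy $r$ common to $S$ and $T$.

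Given tests $(S_j,T_j,r_j)_{j\le J}$, form the relay graph with $q=2J+1$ and

$$V_0=V_q=\varnothing,\qquad V_{2j-1}=S_j,\qquad V_{2j}=T_j .$$

These choices determine $d(G)$. Choose an integer $L\ge d(G)+\max_j r_j$. Set $a_i=L$ for odd $i$, and $a_{2j}=L-r_j$. The smallest achievable shortfall on the tests is

$$\Delta=\min_{g\text{ feasible}}\ \max_j\ \max\{0,\ r_j-g(K_{2j})\}.$$

**Proposition 2.** *A test graph satisfies $\operatorname{adj}(G)=L$ and $c(G)=L-\Delta\ge d(G)$.*

When the root is large enough, Theorem 2 therefore says that $\Delta$ is exactly the saving over adjustment.

**Corollary 1 (Fractional exponents).** *For every rational $x\in(0,1)$ there is a causal graph with $\sigma(G)=\operatorname{adj}(G)-x$.*

Both statements are proved in Appendix D.

**Encoding a matroid.** Let $h$ be the rank function of a loopless matroid of rank $\varrho\ge1$. Take a root of size $\varrho$. For each nonempty subset $I$ of the ground set, take a block $Z_I$ of size $h(I)$. Write $X_e=Z_{\{e\}}$, and let $X_I$ be the family $(X_e)_{e\in I}$. Use the following tests:

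- (a) $(X_I,X_I,|I|)$ for every nonempty independent set $I$;
- (b) $(X_e,Z_I,1)$ for every $I$ and every $e\in I$.

Here $d=2\varrho$, so we may take $L=3\varrho$. Call the resulting graph $G_h$.

**Theorem 3.** *$\sigma(G_h)=3\varrho$ if $h$ is almost entropic, and $\sigma(G_h)<3\varrho$ otherwise.*

*Proof.* Suppose $h$ is a limit of entropy vectors of families $(X_e)$. In each family set $Z_I=X_I$. Take the key $X_I$ for a test (a), the key $X_e$ for a test (b), and constant keys on odd links. In the limit we obtain a feasible $g$ with no shortfall, in which the core blocks have joint entropy $\varrho=b_0$. Proposition 2 and Theorem 2 give $\sigma(G_h)=L$.

Conversely, suppose $\sigma(G_h)\ge L$. Proposition 2 and Theorem 2(ii) give $\Delta=0$, so some feasible $g$ has no shortfall.

Tests (a) give $g(X_I)\ge|I|$ for independent $I$. By monotonicity, $g(X_I)\ge h(I)$ for every $I$.

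For the key $K$ of a test (b), $g(K\mid X_e)=g(K\mid Z_I)=0$. Hence

$$g(X_e\mid Z_I)\le g(X_e\mid K)+g(K\mid Z_I)=g(X_e)-g(K)\le0 .$$

This holds for all $e\in I$, so $g(X_I)\le g(Z_I)\le h(I)$. Thus $h$ is a restriction of $g$, and is almost entropic. ∎

We now use the following result of Yashfe (2025): *no algorithm decides whether the rank function of a given finite matroid is almost entropic.* The matroids in that reduction are partial Dowling geometries of rank three (Construction 24 and Sections 6–7 there). We need their rank only for the constants in Theorem 1.

*Proof of Theorem 1.* Deleting loops changes neither the rank of a matroid nor whether it is almost entropic, and the case of rank zero is trivial. The map $h\mapsto G_h$ is computable, and $\operatorname{adj}(G_h)=3\varrho$. By Theorem 3, an algorithm for our problem would solve Yashfe's. For $\varrho=3$, the treatment has $L=9$ parents, and no vertex has more than $2L+\varrho=21$ large parents. ∎

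**Relation to classical information theory.** The Vámos matroid has rank four and violates the non-Shannon inequality of Zhang and Yeung (1998); see Dougherty et al. (2007). Its graph therefore has $\sigma<12=\operatorname{adj}$. If $\overline\Gamma$ in (1) were replaced by the cone defined by Shannon's inequalities, the value would be 12, since every matroid satisfies those inequalities. In this explicit graph, a non-Shannon inequality certifies a polynomial improvement over the adjustment bound.

## 5 Related Work

**Finite-sample causal learning.** Robins and Ritov (1997) showed that unstructured continuous confounders preclude uniform estimation. For a confounder with $D$ categories, Zeng et al. (2024) proved a minimax lower bound of order $D^2/(n\log n)^2+1/n$, and Tan and Syrgkanis (2026) report a matching upper bound. Choo et al. (2025) give PAC bounds that improve with smaller adjustment sets. Bhattacharyya et al. (2022) give bounds in terms of in-degree and confounded components. None of these works determines the optimal exponent of an arbitrary given graph, and Theorem 1 shows that no effective refinement of them can.

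**Undecidability.** Li (2023) proved that network coding and conditional independence implication are undecidable, and Kühne and Yashfe (2022) independently proved the latter. The computability-theoretic input to our result is entirely due to Yashfe (2025). Our contribution is to show that minimax estimation of a treatment effect expresses that problem. Ben-David et al. (2019) showed that learnability of a particular class over the continuum is independent of ZFC. Our instances are finite graphs with a standard estimand.

**Techniques.** Our keys are common information in the sense of Gács and Körner (1973). Encoding an entropy vector by capacities and demands follows Chan and Grant (2008). Lemma 2 is a version of moment matching (Wu and Yang, 2016; Zeng et al., 2024) for several interacting priors. Lemma 4 adapts the link between small-set expansion and threshold rank due to Arora, Barak and Steurer (2015). Lemma 5 uses Maurey's sampling argument, and Lemma 6 uses minimum-distance estimation in the manner of Yatracos (1985).

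## 6 Conclusion and Discussion

Identification is decidable, but PACC sample complexity is not, even for an average treatment effect without hidden variables. Whether the nuisance cost is unavoidable has an exact answer on the graphs of Section 4, and no algorithm can evaluate that answer. Our lower bound uses one fixed law for all large covariates, so these conclusions persist if that law is revealed to the learner.

The results have limits. Theorem 1 concerns the exact exponent. The saving $\Delta$ can be very small, and we make no claim about approximating $\sigma(G)$. In the lower bound, the accuracy $\epsilon$ is independent of $k$ but may shrink as the exponent approaches $c(G)$. The upper bound is information-theoretic, and its proof uses the fact that $W_1,\dots,W_{q-1}$ are binary. We do not know whether undecidability persists when every covariate is $k$-valued.

## AI Use Statement

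This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

---

# Supplementary Materials

## A Proof of the Identification Bound

*Proof of Proposition 1.* Let $X=\mathrm{pa}(A)$ and take two models $m,m'$. Let $e(X)$ be the propensity score of $m$. Let $\mu'(X)=\mathbb E_{m'}[Y\mid A=1,X]$, with any value in $[0,1]$ on null sets. The function

$$\mu'(X)+A\{Y-\mu'(X)\}/e(X)$$

is bounded by $2/\alpha$, and under each of the two models its mean is that model's $\mathbb E\,Y(1)$. The same construction applies to $Y(0)$. Hence $|\phi(m)-\phi(m')|\le(8/\alpha)\operatorname{TV}(P_m,P_{m'})$. Total variation is at most $\sqrt2$ times Hellinger distance, which gives the lower bound.

For the upper bound, make the covariates constant and $A$ a fair coin. Compare $Y\sim\mathrm{Ber}(1/2)$ with $Y\sim\mathrm{Ber}(1/2+2\epsilon A)$. ∎

## B Proof of the Lower Bound for Relay Graphs

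Write $c=c(G)$, and let $g$ be a maximizer in (1) with $g(Z_1,\dots,Z_p)\le b_0$.

### B.1 Exact keys

**Lemma 1.** *Fix $\eta>0$. For all large $k$ there are mechanisms for the large vertices, and random variables $\kappa_1,\dots,\kappa_q$, with the following properties. Each $\kappa_i$ is almost surely a function of $(R_i,V_{i-1})$, and also of $(R_i,V_i)$. Moreover, $\max_xP(\kappa_i=x)\le k^{-c+\eta}$.*

*Proof.* Fix $\gamma>0$, and choose random variables $(Z_l',K_i')$ whose entropy vector is within $\gamma$ of $g$ in every coordinate. Take

$$\ell=\left\lfloor\frac{\log_2k}{1+(8q+2)\gamma}\right\rfloor$$

independent copies, and denote the resulting strings by $\mathbf Z_l,\mathbf K_i$. Call an outcome *typical* if its restriction to every subfamily $I$ has probability between $2^{-\ell(g(I)+2\gamma)}$ and $2^{-\ell(g(I)-2\gamma)}$. By the law of large numbers, the typical outcomes have probability at least $1/2$ for large $k$. Condition on them. Then:

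- There are at most $2^{\ell(b_0+2\gamma)}\le k^{b_0}$ outcomes, because the keys add nothing to $g(Z_1,\dots,Z_p)$.
- $\mathbf Z_l$ takes at most $2^{\ell(b_l+2\gamma)}$ values.
- Each value of $\mathbf K_i$ has probability at most $2\cdot2^{-\ell(g(K_i)-2\gamma)}$.
- For $V\in\{V_{i-1},V_i\}$, each value of the strings in $V$ is compatible with at most $2^{4\gamma\ell}$ values of $\mathbf K_i$, because $g(V,K_i)=g(V)$.

Call the position of $\mathbf K_i$ in this last list a *hint*. Let the root $Z_0$ encode the whole outcome. Let $Z_l$ encode $\mathbf Z_l$ together with all $2q$ hints. This is a function of the root with at most $2^{\ell(b_l+(8q+2)\gamma)}\le k^{b_l}$ values. Make every $R_i$ uniform.

If both ports of link $i$ are nonempty, each determines $\mathbf K_i$, and we put $\kappa_i=(R_i,\mathbf K_i)$. Otherwise $g(K_i)=0$, and we put $\kappa_i=R_i$. Since $a_i+g(K_i)\ge c$, the probability bound holds once $\gamma$ is small and $k$ is large. ∎

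### B.2 Matching all small clusters

A *type model* $\theta$ consists of nonempty finite sets $\mathcal T_1,\dots,\mathcal T_q$, real weights $\pi_i$ on $\mathcal T_i$ summing to one, and real functions

$$f_0(\tau_1),\qquad f_i(\tau_i,\tau_{i+1})\quad(0<i<q),\qquad f_q(\tau_q),\qquad\text{where }\tau_i\in\mathcal T_i .$$

It is *proper* if all weights are positive, $\alpha<f_0<1-\alpha$, and $0<f_i<1$ for $i\ge1$.

Given types $\tau=(\tau_1,\dots,\tau_q)$, a proper model draws $W_i\sim\mathrm{Ber}(f_i)$ independently for $i<q$. It then draws $Y\sim\mathrm{Ber}(W_0\cdots W_{q-1}f_q)$. Let $p_\theta(w\mid\tau)$ be the resulting law of $(W_0,\dots,W_q)$, and put

$$\Psi(\theta)=\sum_\tau\prod_{i=1}^q\pi_i(\tau_i)\prod_{i=1}^qf_i .$$

A *pattern* on $j$ units is a list of $q$ partitions of $[j]$. It defines the following experiment. Each class of the $i$th partition receives an independent type from $\pi_i$. Each unit then draws $w$ independently from $p_\theta(\cdot\mid\tau)$, using the types of its $q$ classes.

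Fix $r$. Let $\Phi(\theta)$ list the probabilities of all outcomes of all patterns on at most $r$ units. The length of this list does not depend on the type sets. For fixed type sets, the type models form a real affine space in which the proper models are a nonempty open set. The maps $p_\theta$, $\Phi$ and $\Psi$ are polynomials, so they are defined on the whole space.

**Lemma 2.** *For every $r$ there are proper type models $\theta,\theta'$ with $\Phi(\theta)=\Phi(\theta')$ and $\Psi(\theta)\ne\Psi(\theta')$.*

*Proof.* Let $\rho$ be the largest rank of the Jacobian $D\Phi$ over all type sets and all points. It is finite because the length of $\Phi$ is fixed. Start from a point where it is attained.

Add a new type $*$ of weight $t$ to every $\mathcal T_i$, and multiply the old weights by $1-t$. Set $f_0(*)=0$ and $f_q(*)=x$. For $0<i<q$, set $f_i(*,*)=1$, and set $f_i=0$ when exactly one argument is $*$.

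At $t=x=0$, varying the old parameters reproduces the old map $\Phi$. So the enlarged Jacobian has rank at least $\rho$ there. By lower semicontinuity of rank, the same holds at $x=0$ and some $t\ne0$.

The parameter $x$ enters $p_\theta(w\mid\tau)$ only if $\tau_q=*$ and $w_0=\dots=w_{q-1}=1$. It is then multiplied by $f_0f_1\cdots f_{q-1}$. Given $\tau_q=*$, the product $f_1\cdots f_{q-1}$ vanishes unless all types are $*$, and in that case $f_0$ vanishes. Hence at our point

$$\partial_x\Phi=0,\qquad\partial_x\Psi=t^q\ne0 .$$

So $D(\Phi,\Psi)$ has a nonzero minor of order $\rho+1$.

This minor is a nonzero polynomial, so it is nonzero at some proper point $\theta$. Near $\theta$, the rank of $D\Phi$ is at least $\rho$, and therefore exactly $\rho$. By the constant rank theorem, the level set of $\Phi$ through $\theta$ is locally a manifold with tangent space $\ker D\Phi(\theta)$. The row $D\Psi(\theta)$ is not in the row space of $D\Phi(\theta)$, so it does not vanish on this tangent space. Thus $\Psi$ is nonconstant on the level set in every neighborhood of $\theta$. ∎

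### B.3 Proof of Theorem 2(i)

Fix $0\le s<c$. Choose $\eta>0$ and $r$ with $s(r+1)<(c-\eta)r$, and put $\beta=k^{-c+\eta}$. Use the covariate law of Lemma 1 and the pair $\theta,\theta'$ of Lemma 2.

The model $\theta$ defines a prior as follows. For every $i$ and every value $x$ of $\kappa_i$, draw $H_i(x)\sim\pi_i$ independently. Let $m_H$ generate the binary vertices from $p_\theta(\cdot\mid H_1(\kappa_1),\dots,H_q(\kappa_q))$. Each $W_i$ can compute the keys of its links from its parents, so $m_H\in\mathcal M_k(G)$. Define a second prior from $\theta'$ in the same way.

Since $Y(0)=0$, the target $\phi(m_H)$ is the average of $f_1\cdots f_q$ over the covariates. Its prior mean is $\Psi(\theta)$. Covariate values that share no key contribute independent terms, so its prior variance is at most $q\beta$. The target therefore concentrates at $\Psi(\theta)$ under the first prior, and at $\Psi(\theta')$ under the second.

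Let $n=O(k^s)$, and join two sampled units if they agree on some $\kappa_i$. A component with more than $r$ units contains a sequence of $r+1$ distinct units in which each unit after the first is joined to an earlier one. This has probability at most

$$n^{r+1}(rq\beta)^r\longrightarrow0 .$$

Condition on the large covariates of the sample, and suppose every component has at most $r$ units. After averaging over $H$, the binary observations in different components are independent, and their laws are entries of $\Phi$. They are therefore the same under both priors. So the two marginal laws of the sample have total variation distance tending to zero.

Take $\epsilon=|\Psi(\theta)-\Psi(\theta')|/4$, which does not depend on $k$. An $(\epsilon,1/3)$ learner would distinguish the two priors with both error probabilities at most $1/3+o(1)$, a contradiction. Hence $n_k^*(\epsilon,1/3)$ is not $O(k^s)$, and $\sigma(G)\ge c$. ∎

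## C Proof of the Upper Bound for Relay Graphs

By symmetry it suffices to estimate $\psi=\mathbb E\,Y(1)$. Write $c=c(G)$ and $d=d(G)$. Fix $\eta,\gamma\in(0,1)$, and let $k$ be large. Constants $C$ depend only on $G$ and $\alpha$. Constants in $O(\cdot)$ may also depend on $\eta,\gamma,\delta$. We allow $Z=(Z_1,\dots,Z_p)$ to have an arbitrary law until Section C.4.

A pair $(S,T)$ of random variables is *$(N,\xi)$-expanding* if

$$P(S\in B,\ T\in B')\le\xi\,\{P(S\in B)+P(T\in B')\}$$

whenever $P(S\in B)\le1/N$ and $P(T\in B')\le1/N$. Put

$$\xi=k^{-\eta},\qquad N_i=k^{c-a_i+(q+1)\eta}.$$

We say that link $i$ *expands* under a law of $Z$ if $a_i\le c$ and $(V_{i-1},V_i)$ is $(N_i,\xi)$-expanding.

### C.1 Finding an expanding link

**Lemma 3.** *For all large $k$, every law $P$ of $Z$ has an event $E$ with $P(E)\ge(\xi/2)^q$ such that some link expands under $P(\cdot\mid E)$.*

*Proof.* Suppose not. We process the links with $a_i\le c$ one at a time. We construct decreasing events $E_j$ with $P(E_j)\ge(\xi/2)^j$, starting from the whole space $E_0$.

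Let $i$ be the next link, with ports $S,T$, and start with $F=E_j$. While $P(F)\ge P(E_j)/2$, we have $P(F)\ge(\xi/2)^q$, so link $i$ does not expand under $P(\cdot\mid F)$. Choose sets $B,B'$ witnessing this. Keep the *piece* $F\cap\{S\in B,T\in B'\}$, and delete $\{S\in B\}\cup\{T\in B'\}$ from $F$.

Each piece has positive probability, so the process stops. Each piece has probability at most $1/N_i$, and at least $\xi$ times the mass deleted with it. The union $E_{j+1}$ of the pieces therefore has probability at least $\xi P(E_j)/2$. Different pieces share no value of $S$ and no value of $T$. So on $E_{j+1}$, the index $K_i$ of the piece is a function of $S$ and also a function of $T$.

Let $E$ be the final event, and take $K_i$ constant when $a_i>c$. For every processed link,

$$\max_xP(K_i=x\mid E)\le(2/\xi)^q/N_i=2^qk^{-(c-a_i+\eta)} .$$

Divide the entropy vector of $(Z_1,\dots,Z_p,K_1,\dots,K_q)$ under $P(\cdot\mid E)$ by $\log_2k$. Since $\overline\Gamma$ is a cone, the result $g$ is feasible. If $\log_2k>q/\eta$, then $a_i+g(K_i)>c$ for every $i$. This contradicts (1). ∎

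### C.2 Expansion gives small nets

**Lemma 4.** *Let $S,T$ be functions of $Z$ that are $(N,\xi)$-expanding, where $N\ge1$ and $S$ takes at most $k^d$ values. Let $E$ be an event determined by $Z$, and fix $\zeta\in(0,1)$. The functions*

$$t\mapsto\mathbb E[f(S)\mathbf 1_E\mid T=t],\qquad0\le f\le1,$$

*have a $2\zeta$-net in $L_2(P_T)$ of log-cardinality $O(N)$. The constant depends only on $\zeta,\eta,d$.*

*Proof.* Let $M:L_2(P_S)\to L_2(P_T)$ be conditional expectation. Its adjoint $M^*$ is conditional expectation in the other direction.

Let $u(S)\ge0$ have mean one. Put $v=Mu$ and $y=\min\{u(S),v(T)\}$. Pointwise,

$$uv\le N(u+v)+\sqrt\xi\,(u^2+v^2)+\xi^{-1/2}y^2\mathbf 1\{y>N\}.$$

Indeed, the first term suffices if $y\le N$, the second if $y\le\sqrt\xi\max(u,v)$, and the third in the remaining case.

For $x\ge N$, Markov's inequality shows that $\{u>x\}$ and $\{v>x\}$ each have probability at most $1/N$. Expansion gives

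$$\mathbb E[y^2\mathbf 1\{y>N\}]=\int_0^\infty2x\,P\{y>\max(x,N)\}\,dx\le\xi(\|u\|_2^2+\|v\|_2^2).$$

Since $\|v\|_2^2=\mathbb E[uv]$ and $\|v\|_2\le\|u\|_2$, we obtain

$$\|Mu\|_2^2\le2N+4\sqrt\xi\,\|u\|_2^2 .\tag{2}$$

The same bound holds for $M^*$. Both operators preserve nonnegativity and means.

Let $\ell=\lceil4d/\eta\rceil$. For large $k$, $4\sqrt\xi\le1/2$ and $(4\sqrt\xi)^\ell k^d\le1$. Let $M^{(\ell)}$ apply $M,M^*,M,\dots$ in turn, $\ell$ times in all. Iterating (2) from $u_s=\mathbf 1\{S=s\}/P(S=s)$ bounds the Hilbert–Schmidt norm:

$$\|M^{(\ell)}\|_{\mathrm{HS}}^2=\sum_sP(S=s)\,\|M^{(\ell)}u_s\|_2^2\le4N+(4\sqrt\xi)^\ell k^d\le5N .$$

The operator $M_Ef=\mathbb E[f(S)\mathbf 1_E\mid T]$ has a nonnegative kernel dominated by that of $M$, and likewise for the adjoints. So its singular values $\lambda_j$ satisfy

$$\sum_j\lambda_j^{2\ell}=\|M_E^{(\ell)}\|_{\mathrm{HS}}^2\le5N .$$

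At most $5N\zeta^{-2\ell}$ of them exceed $\zeta$. Every $M_Ef$ with $\|f\|_2\le1$ is therefore within $\zeta$ of the unit ball of a fixed subspace of at most that dimension. This ball has a $\zeta$-net of log-cardinality at most $5N\zeta^{-2\ell}\log(3/\zeta)$. ∎

### C.3 Learning across an expanding link

Fix a law $Q$ of $Z$ under which link $i$ expands. Let $\mathcal M(Q)$ consist of all models with $Z\sim Q$, arbitrary laws for the private blocks, and arbitrary mechanisms for $W_0,\dots,W_q$ subject to overlap.

**Lemma 5.** *There is a set $\mathcal U$ of $[\alpha,1]$-valued functions of the covariates, with $\log|\mathcal U|=O(k^d+k^{a_i}N_i)$, that has the following property. For any two models in $\mathcal M(Q)$ there is one function $X$ of the covariates such that, in each of the two models, $e(X)=P(A=1\mid X)$ satisfies:*

*(i) $|\mathbb E[AY/e(X)]-\psi|\le C\gamma$;*

*(ii) some $u\in\mathcal U$ is a function of $X$ and has $\mathbb E|u-e(X)|\le C\gamma$.*

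*Proof.* Write $R=R_i$, $S=V_{i-1}$, $T=V_i$ and $W=(W_1,\dots,W_{i-1})$.

**Step 1: cutting the chain.** For $v\in\{0,1\}$, let

$$F_{v,w}(R,Z)=P(A=v,W=w\mid R,Z).$$

Let $\mu_w(R,Z)$ be the probability of $Y=1$ given $(R,Z)$ when $A$ is set to $1$ and $W$ is set to $w$. Given $(R,Z)$, the pair $(A,W)$ is independent of $(R_{i+1},\dots,R_q,W_i,\dots,W_{q-1})$. Hence

$$\mathbb E[Y\mid R,Z,W,A=1]=\mu_W(R,Z),\qquad\psi=\mathbb E\,\mu_W(R,Z).\tag{3}$$

The function $F_{v,w}$ is an expectation, over $(R_1,\dots,R_{i-1})$, of the product of the mechanisms of $W_0,\dots,W_{i-1}$. With these blocks fixed, the last factor is a function of $(R,S)$, and every other factor is a function of a single port.

Likewise, $\mu_w$ is a sum over $(w_i,\dots,w_{q-1})$ of expectations, over $(R_{i+1},\dots,R_q)$, of the product of the mechanisms of $W_i,\dots,W_q$. With these blocks fixed, the first factor is a function of $(R,T)$, and every other factor is a function of a single port. All factors lie in $[0,1]$.

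**Step 2: a bounded coloring.** Replace each of these expectations by an average over $\lceil\gamma^{-2}\rceil$ independent draws of the blocks concerned. The variance is at most $\gamma^2$ at every $(R,Z)$, so some choice of draws has $L_1$ error at most $\gamma$. Then round every single-port factor down to a multiple of $\gamma$. Do this for both models.

Let $\chi_j(V_j)$ record all the rounded factors at port $j$, and put $\chi(Z)=(\chi_0(V_0),\dots,\chi_q(V_q))$. We may take its range to be a fixed product set whose size $\nu$ depends only on $q$ and $\gamma$. There are $\exp\{O(k^d)\}$ colorings of this form.

In each model we have obtained functions $\tilde F_{v,w}(R,S,\chi)\in[0,1]$ and $\tilde\mu_w(R,T,\chi)$ with

$$\sum_{v,w}\mathbb E|F_{v,w}-\tilde F_{v,w}|+\sum_w\mathbb E|\mu_w-\tilde\mu_w|\le C\gamma .\tag{4}$$

Set $X=(R,T,\chi(Z),W)$. No covariate descends from $A$, so $\alpha\le e(X)\le1-\alpha$.

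**Step 3: approximate adjustment.** The variable $A/e(X)-1$ is bounded by $1/\alpha$ and is orthogonal to every function of $X$, including $\tilde\mu_W$. By (3),

$$\mathbb E[AY/e(X)]-\psi=\mathbb E\big[\{A/e(X)-1\}(\mu_W-\tilde\mu_W)\big].$$

Together with (4), this proves (i).

**Step 4: approximating the propensity score.** Let

$$D_{v,w,x}(R,T)=P(A=v,\ W=w,\ \chi=x\mid R,T).$$

Since $R$ is independent of $Z$, (4) shows that these functions are within total $L_1$ distance $C\gamma$ of

$$\tilde D_{v,w,x}(r,t)=\mathbb E_Q[\tilde F_{v,w}(r,S,x)\mathbf 1\{\chi=x\}\mid T=t].$$

For each event $\{\chi=x\}$, fix in advance a net of radius $\gamma/\nu$ from Lemma 4. Taking positive parts, we may assume its elements are nonnegative. For each $(r,v,w,x)$, replace $\tilde D_{v,w,x}(r,\cdot)$ by a nearest net element $\hat D_{v,w,x}(r,\cdot)$. Then

$$\sum_{v,w,x}\mathbb E|D_{v,w,x}-\hat D_{v,w,x}|\le C\gamma .$$

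Suppress $(r,t,w,x)$, so that $e=D_1/(D_0+D_1)$. Put $u_0=\hat D_1/(\hat D_0+\hat D_1)$, with $0/0=1$. Since $u_0\hat D_0=(1-u_0)\hat D_1$,

$$(D_0+D_1)|u_0-e|=|u_0D_0-(1-u_0)D_1|\le|D_0-\hat D_0|+|D_1-\hat D_1| .$$

Summing over $(w,x)$ and averaging over $(R,T)$ gives $\mathbb E|u_0-e|\le C\gamma$. The same bound holds for $u=\max(u_0,\alpha)$.

Let $\mathcal U$ contain the functions $u$ arising from all colorings and all choices of net elements. Set them equal to $1$ at $Q$-null values of $T$. This set does not depend on the two models. Since $R$ has $k^{a_i}$ values, $\log|\mathcal U|=O(k^d+k^{a_i}N_i)$. ∎

**Lemma 6.** *Suppose the data come from a model whose law of $Z$ is within total variation $\gamma$ of $Q$. Given $Q$ and $i$, one can estimate $\psi$ to within $C\gamma$, with probability at least $1-\delta'$, from $O(k^d+k^{a_i}N_i+\log(1/\delta'))$ samples.*

*Proof.* Consider the test functions

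$$\mathcal G=\{AY/u,\ \ (A-u)\operatorname{sgn}(u'-u):\ u,u'\in\mathcal U\},$$

which are bounded by $1/\alpha$. Write $\|P-P'\|_{\mathcal G}$ for the largest difference between their means under $P$ and $P'$. We claim that for $m,m'\in\mathcal M(Q)$,

$$|\psi(m)-\psi(m')|\le C\big(\gamma+\|P_m-P_{m'}\|_{\mathcal G}\big).\tag{5}$$

Let $u,u'$ be the functions that Lemma 5 gives for $m,m'$. Since $|1/u-1/e|\le|u-e|/\alpha^2$, that lemma implies

$$|\psi(m)-\mathbb E_m[AY/u]|\le C\gamma,\qquad|\psi(m')-\mathbb E_{m'}[AY/u']|\le C\gamma .$$

Both $u$ and $u'$ are functions of the same $X$. So $f=(A-u)\operatorname{sgn}(u'-u)$ satisfies $|\mathbb E_mf|\le C\gamma$ and $\mathbb E_{m'}f\ge\mathbb E_{m'}|u'-u|-C\gamma$. It follows that

$$\mathbb E_{m'}|u'-u|\le\|P_m-P_{m'}\|_{\mathcal G}+C\gamma .$$

Finally,

$$|\mathbb E_m[AY/u]-\mathbb E_{m'}[AY/u']|\le\|P_m-P_{m'}\|_{\mathcal G}+\alpha^{-2}\,\mathbb E_{m'}|u'-u| ,$$

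which proves (5).

The learner chooses $\hat m$ in the compact set $\mathcal M(Q)$ closest to the empirical law in $\|\cdot\|_{\mathcal G}$, and returns $\psi(\hat m)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ the empirical law is within $\gamma$ of the true law in this distance.

Let $m$ be the true model with its law of $Z$ replaced by $Q$. This replacement changes the target by at most $\gamma$ and each test mean by at most $C\gamma$. Hence $\|P_{\hat m}-P_m\|_{\mathcal G}\le C\gamma$, and (5) completes the proof. ∎

### C.4 Proof of Theorem 2(ii)

Put $\omega=\gamma(\xi/2)^q$, and split the sample in half.

**Step 1: learning the core.** From the first half, form the product of the empirical law of $Z_0$ and the empirical conditional laws of each $Z_l$ given $Z_0$. Fill in unseen rows arbitrarily. Let $\hat P$ be the resulting marginal law of $Z$, and let $P$ be the true one.

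Replacing the factors one at a time bounds $\operatorname{TV}(P,\hat P)$ by $2p+1$ times the largest total variation error among the empirical laws of the pairs $(Z_0,Z_l)$. Each pair has at most $k^d$ values, so $\mathbb E\operatorname{TV}(P,\hat P)=O(\sqrt{k^d/n})$. With $O(k^{d+2q\eta})$ samples, we therefore have $\operatorname{TV}(P,\hat P)\le\gamma\omega/2$ with probability at least $1-\delta/3$. We work on this event.

**Step 2: stratifying.** Apply Lemma 3 to $\hat P$, then to $\hat P$ conditioned on the part not yet covered, and so on. Stop when the uncovered mass is below $\gamma$. This gives at most $1/\omega$ disjoint events $E_j$ with $\hat P(E_j)\ge\omega$, such that some link expands under each $Q_j=\hat P(\cdot\mid E_j)$. Moreover,

$$P(E_j)\ge\omega/2,\qquad\operatorname{TV}\big(P(\cdot\mid E_j),Q_j\big)\le2\operatorname{TV}(P,\hat P)/\omega\le\gamma .$$

**Step 3: combining the strata.** By a Chernoff bound, every stratum receives at least $n\omega/8$ units from the second half, except with probability at most $\omega^{-1}e^{-n\omega/32}$. Given their number, the units in $E_j$ are i.i.d. from the true model with $Z\sim P(\cdot\mid E_j)$. The target of that model is $\psi_j=\mathbb E[Y(1)\mid Z\in E_j]$.

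Apply Lemma 6 in each stratum with $\delta'=\delta\omega/3$. Since $k^{a_i}N_i=k^{c+(q+1)\eta}$, a total of

$$n=O\big(k^{\max\{c,d\}+(2q+1)\eta}\big)$$

samples suffices for all three steps. With probability at least $1-\delta$, every estimate then satisfies $|\hat\psi_j-\psi_j|\le C\gamma$. The uncovered part has true mass at most $2\gamma$, so

$$\Big|\sum_j\hat P(E_j)\hat\psi_j-\psi\Big|\le C\gamma .$$

The constant $C$ does not depend on $\gamma$, so any prescribed accuracy is reached by taking $\gamma$ small. Since $\eta$ was arbitrary, $\sigma(G)\le\max\{c,d\}$. ∎

## D Proofs for Test Graphs

*Proof of Proposition 2.* Since $V_0$ is empty, link 1 contributes exactly $L$ to the minimum in (1). The other odd links contribute at least $L$, and link $2j$ contributes $L-r_j+g(K_{2j})$. Hence

$$c(G)=L-\Delta\ge L-\max_jr_j\ge d(G).$$

The parents $R_1$ of $A$ form an adjustment set, so $\operatorname{adj}(G)\le L$. Now let $B$ be a set of covariates with fewer than $L$ large vertices. Delete the edge $A\to Y$, restrict to the ancestors of $\{A,Y\}\cup B$, and moralize. By the criterion of Lauritzen et al. (1990), $B$ fails the back-door criterion if this graph has a path from $A$ to $Y$ avoiding $B$.

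For each link $i$ we find a path outside $B$ from a parent of $W_{i-1}$ to a parent of $W_i$. If $R_i\not\subseteq B$, a single vertex of $R_i$ serves. Otherwise $i=2j$ for some $j$, and $B$ contains fewer than $r_j$ core vertices. Then each of $S_j$, $Z_0$ and $T_j$ has a vertex outside $B$, and the root vertex is adjacent to the other two.

The paths for consecutive links meet at parents of the same $W_i$. These are equal or adjacent in the moral graph, because $W_i$ is a parent of $Y$. Joining the paths connects $A$ to $Y$ outside $B$. Thus $\operatorname{adj}(G)=L$. ∎

*Proof of Corollary 1.* Write $x=u/v$ with integers $1\le u\le v-2$, not necessarily in lowest terms. Take blocks $X_1,\dots,X_{v-1}$ of size one, a block $X_*$ of size $v-1-u$, and a root as large as all of them together. Write $X=(X_1,\dots,X_{v-1})$. Use the tests $(X_j,X_*,1)$ for every $j$, and the test $(X,X,v-1)$. By Theorem 2 and Proposition 2, it suffices to show that $\Delta=u/v$.

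Let $g$ attain $\Delta$, and let $K$ be the key of the test $(X_j,X_*,1)$. As in the proof of Theorem 3, $g(X_j\mid X_*)\le g(X_j)-g(K)\le\Delta$. The last test then gives

$$v-1-\Delta\le g(X)\le(v-1-u)+(v-1)\Delta ,$$

so $\Delta\ge u/v$.

Conversely, let $X_*$ consist of $v(v-1-u)$ independent fair bits. Let each $X_j$ consist of $v-u$ of these bits and $u$ fresh bits. Since $(v-1)(v-u)\ge v(v-1-u)$, we can arrange that every bit of $X_*$ is used. For the test $(X_j,X_*,1)$, take the shared bits as the key. For the last test, take $X$ itself, which has entropy $v(v-1)-u$. Dividing the entropy vector by $v$ gives a feasible $g$ in which every test has shortfall $u/v$. ∎
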